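\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\mathchardef\mhyphen="2D
\newcommand{\mindisagree}{\ensuremath{\mathsf{min\mhyphen disagree}}}
\newcommand{\disagree}{\ensuremath{\mathsf{disagree}}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\stray}{stray}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
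\newcommand{\cF}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Weighted Correlation Clustering in Data Streams\\ below the Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In correlation clustering, the edges of a graph carry positive and negative weights, and we seek a node-partition that contradicts as little weight as possible. For dynamic streams with arbitrary weights, Ahn, Cormode, Guha, McGregor and Wirth gave an $O(\log |E^-|)$-approximation that stores the whole set $E^-$ of negative edges. Its space can therefore be quadratic in the number of nodes $n$, and its ratio is that of the standard linear program.

We give an $O(\sqrt{\log n\log\log n})$-approximation in $O(n\polylog n)$ space, however many negative edges there are. It takes $O(\log n)$ passes over a dynamic stream and $O(\sqrt{\log n\log\log n})$ passes over an insertion-only stream. The computation between passes obeys the same space bound but takes exponential time. The main tool is a nested sampling scheme that evaluates exponentially many covering problems on a forest at once. Ordinary sparsification cannot achieve this ratio: on some inputs, every reweighted set of $O(n\polylog n)$ negative edges underestimates the optimum by a factor $\Omega(\log n/\log\log n)$.
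\end{abstract}

\section{Introduction}

An instance of correlation clustering \cite{BBC} is a graph $G$ on a set $V$ of $n$ nodes, with a set $E^+$ of positive-weight edges and a set $E^-$ of negative-weight edges. For a clustering (a partition) $\C$ of $V$, let $w^+(\C)$ be the total weight of the positive edges between clusters. Let $w^-(\C)$ be the total of $|w_e|$ over the negative edges \emph{inside} $\C$, meaning those with both endpoints in one cluster. We wish to approximate
\[
\mindisagree(G)=\min_{\C}\disagree(G,\C),\qquad\text{where}\qquad \disagree(G,\C)=w^+(\C)+w^-(\C)\,.
\]
With arbitrary weights this problem is equivalent to minimum multicut. Region growing \cite{GVY} gives an $O(\log n)$-approximation, which matches the integrality gap of the standard linear program \cite{CGW,DEFI}. No polynomial-time $o(\log n)$-approximation is known, and the Unique Games Conjecture rules out a constant factor in polynomial time \cite{CKKRS}. We study the ratio that can be reached when the scarce resource is memory.

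\paragraph{Correlation Clustering in Graph Streams.}
Ahn, Cormode, Guha, McGregor and Wirth \cite{ACGMW} studied the problem in dynamic streams. For arbitrary weights, they gave a single-pass, polynomial-time $3(1+\epsilon)\log|E^-|$-approximation in $\tO(n\epsilon^{-2}+|E^-|)$ space. They also showed that a single pass needs $\Omega(n+|E^-|)$ bits even to decide whether the optimum is zero.

Later work has concentrated on complete graphs with weights $\pm1$. In that case a constant ratio is possible in $\tO(n)$ space with a constant number of passes \cite{CLMNPT}, and indeed with one \cite{AW,CKLPU}. One pass even gives a $(1+\epsilon)$-approximation in exponential time \cite{ACGMW,BCMT}, and essentially the best offline ratio in polynomial time \cite{AKP}. These results use the fact that the positive edges determine the negative ones.

Less is known for general graphs. Dong, Jiang, Li and Peng \cite{DJLP} obtain an $O(\beta\log|E^-|)$-approximation in $\tO(n)$ space, given a predictor that supplies a $\beta$-approximate fractional solution. Liu, Nguyen, Shah and Woodruff \cite{LNSW} reduce the space needed to evaluate a fixed two-cluster partition. With several passes and unrestricted time there is also a simple baseline, in the spirit of filtering \cite{LMSV}. In each pass, sparsify the negative edges that are not yet separated, to accuracy $1/\log n$. Then refine the clustering by a cheap partition that separates most of their weight. This gives ratio $O(\log n/\log\log n)$. We know of no better ratio in $\tO(n)$ space with polylogarithmically many passes, whatever the running time.

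\paragraph{Computational Model.}
We use the model of \cite{ACGMW}. Weights are integers of magnitude at most $\poly(n)$. A \emph{dynamic} stream inserts and deletes edges in arbitrary order, and each update states the weight of its edge. An \emph{insertion-only} stream has no deletions. We allow a pair of nodes to carry both a positive and a negative edge. Our space bounds include the random bits and all computation between and after the passes. The notation $\tO(\cdot)$ hides $\polylog n$ factors, and $\log$ is to base two. By adding isolated nodes we make $n$ a power of two. We also assume that $n$ exceeds a suitable constant, since otherwise the graph can be stored.

\subsection{Our Results}

Let $L=\lceil\log(16+|E^-|/n)\rceil$, so that $L=O(\log n)$. Table~\ref{tab} compares our main theorem with earlier bounds.

\begin{theorem}\label{thm:main}
For arbitrary weights, there is an $\tO(n)$-space algorithm that, with high probability, returns a clustering $\C$, together with its cost, such that
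\[
\disagree(G,\C)\le O\big(\sqrt{L\log L}\big)\cdot\mindisagree(G)\,.
\]
It uses $O(L)$ passes over a dynamic stream, or $O(\sqrt{L\log L})$ passes over an insertion-only stream.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Streaming algorithms for \mindisagree\ with arbitrary weights.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Source & Passes & Space & Time & Approximation Factor\\\hline
\cite{ACGMW} & $1$ & $\tO(n+|E^-|)$ & poly. & $O(\log|E^-|)$\\
Filtering baseline & $O(\log n/\log\log n)$ & $\tO(n)$ & exp. & $O(\log n/\log\log n)$\\\hline
Theorem~\ref{thm:main}, dynamic & $O(\log n)$ & $\tO(n)$ & exp. & $O(\sqrt{\log n\log\log n})$\\
Theorem~\ref{thm:main}, insertions & $O(\sqrt{\log n\log\log n})$ & $\tO(n)$ & exp. & $O(\sqrt{\log n\log\log n})$\\\hline
\end{tabular}
\end{table}

Compared with \cite{ACGMW}, the ratio improves almost quadratically and the $|E^-|$ term leaves the space bound. The price is more passes and exponential time. More than one pass is necessary, by the lower bound quoted above. A polynomial running time would improve on the best known offline approximation for multicut. We do not know whether our ratio or our number of passes is optimal.

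The same bounds hold for multicut when the terminal pairs are part of the stream (Corollary~\ref{cor:multicut}). We also show that the ratio cannot be reached by keeping $\tO(n)$ reweighted negative edges and computing the optimum of the smaller instance (Theorem~\ref{thm:lower}).

\subsection{Techniques and Roadmap}

Write $\opt=\mindisagree(G)$. Each round of the baseline costs $O(\opt)$ and shrinks the remaining negative weight by only a polylogarithmic factor, because its sample must be accurate for all $2^{\Theta(n\log n)}$ clusterings. We obtain a much larger factor $M$ per round at the same cost.

Section~\ref{sec:ds} presents three data structures. The first is a cut sparsifier of the positive edges. The second is a forest that ties each node to one of at most $n/K$ \emph{anchors}. The nodes that an optimal clustering separates from their anchors can be covered by subtrees of total cut weight $O(\log K)\cdot\opt$. Apart from these nodes, the clustering is described by $O((n/K)\log n)$ bits. This forest is a variant of M\k{a}dry's $j$-trees \cite{Madry} whose loss depends on $K$ rather than $n$. We build it by R\"acke's method \cite{Racke} from the random partitions of \cite{CKR,FRT}.

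The exceptional nodes have no such short description, so a solution could choose them to hit exactly the edges of a uniform sample. Our third data structure, which is the main new ingredient, prevents this. It samples subtrees level by level, keeps edges only between surviving nodes, and raises the price of each surviving subtree to compensate. Node sampling is a familiar tool for matchings \cite{CLMMOS}; here it must respect capacities at every level of a tree.

Section~\ref{sec:oracle} turns the sample into an Oracle that handles all but about a $1/M$ fraction of the negative weight. Section~\ref{sec:multi} calls the Oracle $O(L/\log M)$ times, with reweighting in the style of Clarkson \cite{Clarkson} and of boosting \cite{Freund}. We take the common refinement of the returned clusterings, but a \emph{vote} among their exceptional sets. As a result, the $O(\log K)$ loss is paid only once, and the ratio is $O(L/\log M+\log K)$. The sampling scheme works with $\log K=O(\log M\log L)$, and balancing the two terms gives Theorem~\ref{thm:main}. Section~\ref{sec:lower} contains the lower bound.

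\section{Basic Data Structures}\label{sec:ds}

\subsection{First Data Structure: Cut Sparsifier}

\begin{theorem}[\cite{AGM,KLMMS}]\label{thm:sparse}
Fix $\epsilon>0$. One pass over a dynamic stream of a graph with positive integer weights at most $\poly(n)$, using $\tO(n)$ space, yields a weighted graph with $\tO(n)$ edges that, with high probability, preserves every cut within a factor $1\pm\epsilon$.
\end{theorem}

The weight between the clusters of a clustering is half the sum of the cuts of its clusters, so it is preserved too.

Apply Theorem~\ref{thm:sparse} to $(V,E^+)$ with $\epsilon=1/3$ and multiply the weights by $3/2$. Add zero-weight edges until the graph is connected. Then raise all edge weights to at least $n^{-2}$ and round them up to powers of two. Call the result $H$, and let $\eta_e$ be its weights. From now on, $\cut(S)$ is the weight in $H$ that leaves a set $S$, and $\cut(\C)$ is the weight in $H$ between the clusters of $\C$. We have
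\begin{equation}\label{eq:H}
w^+(\C)\le\cut(\C)\le4w^+(\C)+1\qquad\text{for every }\C.
\end{equation}
We write $\C\wedge\C'$ for the common refinement of two clusterings. Note that $\cut(\C\wedge\C')\le\cut(\C)+\cut(\C')$.

\subsection{Second Data Structure: Anchored Forest}

Fix an integer $K$ with $2\le K\le n$.

\begin{definition}
An \emph{anchored forest} consists of a laminar family $\cL$ of nonempty subsets of $V$, a set $T\subseteq V$ of at most $n/K$ \emph{anchors}, and a map $a:V\to T$. The family contains all singletons. Its maximal members, called \emph{pieces}, have at most $K$ nodes each. For a clustering $\C$, let
\[
\stray(\C)=\{v:\ \C\text{ separates $v$ from }a(v)\}\,.
\]
For $X\subseteq V$, let $\price(X)$ be the minimum of $\sum_{S\in\cL'}\cut(S)$ over subfamilies $\cL'\subseteq\cL$ that cover $X$.
\end{definition}

By laminarity, $|\cL|<2n$, and the minimum is attained by pairwise disjoint sets.

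\begin{theorem}\label{thm:forest}
Given $H$, one can draw a random anchored forest in $\tO(n)$ space such that every clustering $\C$ satisfies $\E[\price(\stray(\C))]\le\alpha\cdot\cut(\C)$, where $1\le\alpha=O(\log K)$.
\end{theorem}

We first prove a statement about metrics. A \emph{labelling} of an anchored forest gives each $S\in\cL$ two nodes, $z(S)\in S$ and $z^+(S)$. If $S$ has parent $S'$ in $\cL$, we require $z^+(S)=z(S')$. If $S$ is a piece, we require $z^+(S)=a(v)$ for all $v\in S$. Thus the pairs $(z(S),z^+(S))$ with $S\ni v$ form a chain from $v$ to $a(v)$. We use the following form of the theorem of Fakcharoenphol, Rao and Talwar.

\begin{theorem}[\cite{FRT}]\label{thm:frt}
Every metric $d$ on at most $K$ points has a random sequence of partitions $(\Pi_i)_{i\in\mathbb Z}$, each refining the next, with the following properties. The parts of $\Pi_i$ have diameter at most $2^i$. There is only one part when $2^i$ is at least the diameter of $d$. For all $u,v$,
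\[
\sum_i2^i\Pr[\Pi_i\text{ separates }u,v]\le O(\log K)\,d(u,v)\,.
\]
\end{theorem}

\begin{lemma}\label{lem:metric}
For every metric $d$ on $V$ there is a labelled anchored forest with
\[
\sum_{S\in\cL}\cut(S)\,d(z(S),z^+(S))\le\alpha'\sum_{uv\in H}\eta_{uv}\,d(u,v),\qquad\text{where }\alpha'=O(\log K).
\]
\end{lemma}

\begin{proof}
Let $r(v)>0$ be the least radius at which the closed ball around $v$ has at least $K$ nodes. Fewer than $K$ nodes are at distance less than $r(v)$ from $v$, and $|r(u)-r(v)|\le d(u,v)$.

\emph{Anchors.} Scan the nodes in nondecreasing order of $r$. Put $v$ in $T$ if its closed ball of radius $r(v)$ is disjoint from the balls of the nodes already in $T$. Then $|T|\le n/K$, and $d(v,T)\le2r(v)$ for every $v$.

\emph{Pieces.} We use the partition of \cite{CKR} with radii that depend on the center. Choose $\beta\in[1/8,1/4]$ and an order of $V$ uniformly at random. Say that $x$ \emph{captures} $v$ if $d(x,v)\le\beta r(x)$. Assign each $v$ to the first node that captures it. The nodes assigned to one center form a piece, which has fewer than $K$ nodes.

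Call $x$ a \emph{candidate} for $v$ if $d(x,v)\le r(x)/4$. In that case $\frac34r(x)\le r(v)\le\frac54r(x)$, and so $d(x,v)\le r(v)/3$. Hence $v$ has fewer than $K$ candidates, and the piece of $v$ has diameter at most $\frac23r(v)$.

Fix $u\ne v$ and let $r_0=\min(r(u),r(v))$. Sort the candidates for $u$ or $v$ by $\min(d(x,u),d(x,v))/r(x)$. If $u$ and $v$ lie in different pieces, then the first node in the random order that captures either of them captures only one. For this node to be the $i$th candidate $x$, the value $\beta$ must lie in an interval of length at most $d(u,v)/r(x)\le5d(u,v)/(4r_0)$. In addition, $x$ must precede the $i-1$ earlier candidates in the random order. Therefore
\[
\Pr[u,v\text{ lie in different pieces}]\le10(1+\ln2K)\,d(u,v)/r_0\,.
\]
Since $r(u)+r(v)\le2r_0+d(u,v)$, it follows that
\begin{equation}\label{eq:split}
(r(u)+r(v))\Pr[u,v\text{ lie in different pieces}]\le O(\log K)\,d(u,v)\,.
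\end{equation}

\emph{The forest.} Apply Theorem~\ref{thm:frt} within each piece, and let $\cL$ consist of all parts that occur. Choose $z(S)\in S$ arbitrarily. For a piece $A$, let $z^+(A)$ be an anchor nearest to $z(A)$; this also defines $a$. Put $\len(S)=d(z(S),z^+(S))$. If $S$ is not a piece and $i$ is the largest index with $S\in\Pi_i$, then $\len(S)\le2^{i+1}$.

The left side of the lemma equals $\sum_{uv\in H}\eta_{uv}\Delta_{uv}$, where $\Delta_{uv}$ is the total of $\len(S)$ over the sets $S$ that contain exactly one of $u,v$. Condition on the pieces. If $u$ and $v$ share a piece, then $\E[\Delta_{uv}]\le O(\log K)\,d(u,v)$ by Theorem~\ref{thm:frt}. Otherwise, with $A$ the piece of $u$,
\[
\sum_{S\ni u}\len(S)\le4\diam(A)+\big(\diam(A)+2r(u)\big)\le6r(u)\,,
\]
and likewise for $v$. By \eqref{eq:split}, $\E[\Delta_{uv}]\le O(\log K)\,d(u,v)$ overall. Some outcome therefore satisfies the lemma.
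\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Let $H$ have $m$ edges, and let $\rho=\lceil2n\sum_e\eta_e/\min_e\eta_e\rceil\le\poly(n)$. We keep a number $F_e$, initially zero, for each edge of $H$, and perform $N=\rho\lceil\log m\rceil$ steps.

In each step, give $e$ the length $2^{\lfloor F_e/\rho\rfloor}/\eta_e$, and let $d$ be the shortest-path metric. Find a labelled forest as in Lemma~\ref{lem:metric} by exhaustive search. For each $S\in\cL$, route $\cut(S)$ units of flow on a shortest path from $z(S)$ to $z^+(S)$. Let $f_e\le\rho$ be the total flow on $e$ divided by $\eta_e$, and add $f_e$ to $F_e$.

Lemma~\ref{lem:metric} gives $\sum_e2^{\lfloor F_e/\rho\rfloor}f_e\le\alpha'\sum_e2^{\lfloor F_e/\rho\rfloor}$, where the $F_e$ are taken before the update. Since $2^x\le1+x$ on $[0,1]$, a step multiplies $\sum_e2^{F_e/\rho}$ by at most $1+2\alpha'/\rho$. At the end, therefore, $F_e/\rho\le\log m+3\alpha'N/\rho$. So $F_e/N\le\alpha:=1+3\alpha'$.

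Output the forest of a uniformly random step. Fix $\C$. The sets $S$ for which $\C$ separates $z(S)$ from $z^+(S)$ cover $\stray(\C)$, and the path of each such set uses an edge cut by $\C$. Hence $\price(\stray(\C))\le\sum_{e\text{ cut by }\C}\eta_ef_e$, and the expectation of this sum is at most $\alpha\cut(\C)$.

A labelled forest takes $O(n\log n)$ bits, and we keep only a constant number of them at a time. All lengths are dyadic rationals with $O(\log^2n)$ bits. So the space is $\tO(n)$.
\end{proof}

\subsection{Third Data Structure: Nested Sample}\label{sec:sample}

Let $g,k$ be positive integers, and put
\begin{equation}\label{eq:params}
h=gk,\qquad K=4^h,\qquad M=2^k.\qquad\text{We assume}\quad 2^g\ge3(h+1)\quad\text{and}\quad K\le\sqrt n\,.
\end{equation}
Fix an anchored forest for this $K$, and a budget $B$ that is a power of two with $1\le B\le\poly(n)$. Set
\[
c_j=4^{h-j}B/n\qquad\text{for }0\le j\le h\,.
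\]
A \emph{cell of level $j$} is an inclusion-maximal member of $\{S\in\cL:\cut(S)\le c_j\}$. Its \emph{capacity} is $c(S)=c_j$. A set that qualifies at several levels counts as a separate cell at each. Cells of one level are disjoint, and each cell of level $j+1$ lies in a unique cell of level $j$, its parent. So two cells meet only if one is an ancestor of the other. Some nodes may lie in no cell.

A \emph{demand} is a negative edge whose endpoints lie in different pieces. A demand \emph{touches} a set if it has an endpoint there. Suppose that each demand $e$ has been given a weight $\omega_e>0$.

\begin{definition}
Let $D$ be a set of demands. For $y\in\mathbb R^D$, let $|y|=\sum_ey_e$, and let $y(S)$ be the sum of $y_e$ over the demands that touch $S$. A \emph{packing} is a vector $y$ with $0\le y_e\le\omega_e$ for all $e\in D$ and $y(S)\le c(S)$ for all cells $S$. Let $\nu(D)$ be the maximum of $|y|$ over packings. For a family $\cX$ of cells, let
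\[
\val(\cX,D)=\sum_{S\in\cX}c(S)+\omega\big(\{e\in D:\ e\text{ touches no cell of }\cX\}\big)\,.
\]
\end{definition}

Clearly $\nu(D)\le\val(\cX,D)$. We want to estimate $\nu(D)$ from a sample drawn before $D$ is specified. Define
\[
p_j=2^{-\lfloor j/g\rfloor},\qquad\hat c_j=\frac{c_j}{p_j},\qquad\gamma=2^{-g}\hat c_h=\frac{MB}{2^gn},\qquad\tau=\frac{\gamma}{(KM)^2}\,.
\]
Note that $\hat c_0=c_0$ and $\hat c_{j+1}\le\hat c_j/2$. Assume from now on that $\omega_e\le\tau$ for every demand. The \emph{nested sample} is drawn as follows, with all coins independent.

\begin{enumerate}
\item Toss a fair coin for each cell whose level is one of $g,2g,\dots,kg$. A cell is \emph{alive} if all coins belonging to it and its ancestors are heads. At level $j$ this has probability $p_j$.
\item A node $v$ is alive if all cells containing it are alive. Let $p(v)\ge1/M$ be the probability of this.
\item Give each demand $e=uv$ a private coin that is heads with probability $\omega_e/(\gamma\,p(u)p(v))\le1$. Sample $e$ if this coin is heads and $u$ and $v$ are both alive.
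\end{enumerate}

The endpoints of a demand lie in different pieces, so they are alive independently. Hence $e$ is sampled with probability exactly $\omega_e/\gamma$.

Let $\hat\nu(D)$ be the maximum value of a packing of the sampled members of $D$, when each of them has weight $\gamma$ and each cell of level $j$ has capacity $\hat c_j$.

\begin{lemma}\label{lem:mean}
For every $D$ and every family $\cX$ of cells, $\nu(D)/6\le\E[\hat\nu(D)]\le\val(\cX,D)$.
\end{lemma}

\begin{proof}
A sampled demand touches only cells that are alive. So $\hat\nu(D)$ is at most the total new capacity of the alive cells of $\cX$, plus $\gamma$ times the number of sampled members of $D$ that touch no cell of $\cX$. This quantity has expectation $\val(\cX,D)$.

For the lower bound, let $y$ be a maximum packing of $D$. Put $\hat y_e=\gamma y_e/\omega_e$ if $e$ is sampled, and $\hat y_e=0$ otherwise. Then $\hat y_e\le\gamma$ and $\E[\hat y_e]=y_e$. For $e\ne e'$,
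\begin{equation}\label{eq:pair}
\E[\hat y_e\hat y_{e'}]=2^{\sigma}y_ey_{e'}\,,
\end{equation}
where $\sigma$ is the number of cell coins that both $e$ and $e'$ need to be heads.

Fix a cell $S$ of level $j$. Let $\cF$ denote the coins of the cells of level at most $j+g$ in the piece that contains $S$. A demand touching $S$ depends on at most $\lfloor j/g\rfloor+1$ of these coins. Hence
\begin{equation}\label{eq:cond}
\E[\hat y(S)\mid\cF]\le2y(S)/p_j\le2\hat c_j\,.
\end{equation}

Next we bound the conditional variance. Let $e=uv$ and $e'=u'v'$ be members of $D$ with $u,u'\in S$. Given $\cF$, the variables $\hat y_e$ and $\hat y_{e'}$ are independent, except in three cases. In each case we fix $e$ and bound the sum of $\E[\hat y_e\hat y_{e'}]$ over $e'$.
\begin{enumerate}[(i)]
\item $e'=e$. The contribution is at most $\gamma y_e$.
\item $e'\ne e$, and $v,v'$ lie in the same piece. There are at most $K^2$ such $e'$, each with $y_{e'}\le\tau$ and $\sigma\le2k$. By \eqref{eq:pair}, the contribution is at most $K^2M^2\tau y_e=\gamma y_e$.
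\item $v,v'$ lie in different pieces, and the deepest cell containing both $u$ and $u'$ has level $i>j+g$. Then $2^\sigma=1/p_i$. For a given $i$, all such $e'$ touch the level-$i$ cell of $u$, so their values $y_{e'}$ sum to at most $c_i$. The contribution is at most $y_e\sum_{i>j+g}\hat c_i\le2^{-g}\hat c_jy_e$.
\end{enumerate}
The variables are nonnegative, so each expected conditional covariance is at most $\E[\hat y_e\hat y_{e'}]$. As $\gamma\le2^{-g}\hat c_j$, we obtain
\[
\E\big[\Var(\hat y(S)\mid\cF)\big]\le3\cdot2^{-g}\,\hat c_j\,y(S)\,.
\]

Define the \emph{overflow} of $S$ as $\max(0,\hat y(S)-3\hat c_j)$. For $c>0$ we have $\max(0,x-c)\le x^2/(4c)$. Apply this with $x=\hat y(S)-\E[\hat y(S)\mid\cF]$ and $c=\hat c_j$, and use \eqref{eq:cond}. The expected overflow of $S$ is then at most $\frac34\,2^{-g}y(S)$. A demand touches at most $2(h+1)$ cells, so by \eqref{eq:params} the expected total overflow is at most $\frac32(h+1)2^{-g}|y|\le|y|/2$.

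Visit the cells in turn, and lower coordinates of $\hat y$ just enough to remove any remaining overflow of the current cell. The total decrease is at most the original total overflow. Dividing the result by $3$ gives a packing of the sample, and its expected value is at least $|y|/6$.
\end{proof}

A union bound over exponentially many sets $D$ will need an exponentially small failure probability. We use the inequality of McDiarmid and Reed for $(3,0)$-self-bounding functions, in a slightly weakened form.

\begin{theorem}[\cite{MR}; see also \cite{BLM}]\label{thm:sb}
Let $Z\ge0$ be a function of finitely many independent random variables. Let $Z_i$ be its infimum over the value of the $i$th variable, with the others fixed. Suppose that always $Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le3Z$. Then, with $\mu=\E[Z]$ and $x>0$, each of $\Pr[Z\ge\mu+x]$ and $\Pr[Z\le\mu-x]$ is at most $\exp(-x^2/(6(\mu+x)))$.
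\end{theorem}

\begin{lemma}\label{lem:tail}
Let $D$ be a fixed set of demands.
\begin{enumerate}[(a)]
\item If $\val(\cX,D)\le6B$ for some $\cX$, then $\Pr[\hat\nu(D)>18B]\le\exp(-n/K)$.
\item If $\nu(D)\ge432B$, then $\Pr[\hat\nu(D)\le36B]\le\exp(-n/K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\hat\nu(D)/c_0$. Take one variable for each private coin. Take one variable for each cell of level $0$, consisting of the coins of all its descendants.

Fix an outcome and a maximum packing $y$ of the sample. If the variable of a level-$0$ cell $S$ changes, then $y$ is still a packing once we zero it on the demands touching $S$. This loses $y(S)\le c_0$. If the private coin of $e$ changes, we likewise lose at most $y_e\le\gamma\le c_0$. Each demand touches at most two cells of level $0$, so these losses sum to at most $3|y|$. Thus Theorem~\ref{thm:sb} applies.

Note that $B/c_0=n/K$. In case (a), Lemma~\ref{lem:mean} gives $\mu\le6n/K$, and we take $x=12n/K$. The bound is at most $\exp(-\frac43n/K)$. In case (b), it gives $\mu\ge72n/K$, and we take $x=\mu/2$. The bound is $\exp(-\mu/36)\le\exp(-2n/K)$.
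\end{proof}

\section{Covering in Small Space}\label{sec:oracle}

We keep the notation of Section~\ref{sec:sample}. Suppose that the demand weights sum to at most a known value $W$, where $B\le W\le\poly(n)$. Suppose also that $\omega_e$ is a dyadic rational with $O(\log n)$ bits, and that it can be computed from $e$, $w_e$ and $\tO(n)$ stored bits.

\subsection{Warmup: Covering a Known Demand Set}

The next lemma adapts two standard vertex cover algorithms, local ratio \cite{BE} and weight doubling, to nested capacities.

\begin{lemma}\label{lem:cover}
Let $D$ be a set of demands for which membership can be tested using $\tO(n)$ stored bits.
\begin{enumerate}[(a)]
\item Scan $D$ in any order, and set each $y_e$ as high as the packing constraints allow. This \emph{greedy packing} has $|y|\ge\nu(D)/2$.
\item A family $\cX$ of cells with $\val(\cX,D)\le4\nu(D)+2B$ can be found in $\tO(n)$ space. This takes one pass over an insertion-only stream, or $1+\lceil\log(W/B)\rceil$ passes over a dynamic stream.
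\end{enumerate}
\end{lemma}

\begin{proof}
Suppose we have $y\ge0$ and some marked cells such that $y(S)\ge c(S)$ for each marked $S$, and $y_e=\omega_e$ for each $e\in D$ that touches no marked cell. Let $\cX$ consist of the marked cells with no marked proper ancestor. These are disjoint, so each demand touches at most two of them. Hence
\begin{equation}\label{eq:pd}
\val(\cX,D)\le2|y|\,.
\end{equation}

For the greedy packing, mark the cells whose constraints are tight. Then $\nu(D)\le\val(\cX,D)\le2|y|\le2\nu(D)$. Only the loads $y(S)$ need to be stored, and there are at most $(h+1)n$ cells. This proves (a) and the insertion-only case of (b).

For a dynamic stream, let $J=\lceil\log(W/B)\rceil$, and number the passes $r=0,\dots,J$. Let $r_e$ be the first pass at whose end $e$ touches a marked cell, or $\infty$ if there is none. In pass $r$, use one counter per cell to compute the loads of
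\[
y_e=2^{\min(r,r_e)-J}\omega_e\,.
\]
These values depend only on the marks of earlier passes. Then mark every unmarked cell with $y(S)\ge c(S)$, and record the pass. The load of a cell never changes after it is marked. So the final vector $y$ satisfies \eqref{eq:pd}.

Obtain $y'$ from $y$ by zeroing the demands with $r_e=0$. This removes at most $2^{-J}W\le B$. A cell marked in pass $0$ has $y'(S)=0$. Every other cell has $y(S)<2c(S)$, since loads at most double from one pass to the next. Thus $y'/2$ is a packing, and $|y|\le2\nu(D)+B$.
\end{proof}

\subsection{From Samples to an Oracle}

Let $0<b\le B$. For a clustering $\C$ and a set $X\subseteq V$, say that $(\C,X)$ \emph{misses} a demand if the demand is inside $\C$ and does not touch $X$. The Oracle looks for a cheap pair that misses little weight.

Call $S\in\cL$ \emph{heavy} if $\cut(S)>c_0$. A pair $(\C,\cY)$ is \emph{admissible} if $\cut(\C)\le b$, $\price(\stray(\C))\le B$, and $\cY$ is a family of heavy sets whose cuts sum to at most $B$. For such a pair, let
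\[
D(\C,\cY)=\{\text{demands }uv:\ a(u),a(v)\text{ share a cluster of }\C,\text{ and $uv$ touches no set of }\cY\}\,.
\]

\begin{algorithm}[ht]
\caption{The Oracle.}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE In one pass, draw $R=\lceil2\ln2n\rceil+1$ independent nested samples of all the demands.
\STATE For an admissible pair $(\C,\cY)$ and a sample, greedily pack the sampled members of $D(\C,\cY)$, with weights $\gamma$ and capacities $\hat c_j$. The \emph{score} of the pair is the largest of the $R$ resulting values.
\STATE Find an admissible pair $(\C,\cY)$ of minimum score by exhaustive search.
\STATE Apply Lemma~\ref{lem:cover}(b) to $D(\C,\cY)$ to obtain a family $\cX$ of cells.
\STATE Return $\C$ and the union $X$ of the sets in $\cX$, in $\cY$, and in a cheapest cover of $\stray(\C)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:oracle}
Suppose that some clustering $\C^*$ has $\cut(\C^*)\le b$ and $\price(\stray(\C^*))\le B$, and that the demands inside $\C^*$ have $\omega$-weight at most $b$. Let $1/n\le\delta<1$. With probability at least $1-\delta$, Algorithm~\ref{alg:oracle} returns $(\C,X)$ such that
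\begin{enumerate}[(i)]
\item $\cut(\C)\le b$;
\item $X$ is a union of members of $\cL$ whose cuts sum to at most $2000B$;
\item the demands missed by $(\C,X)$ have $\omega$-weight at most $2000B$.
\end{enumerate}
It uses $\tO(n+W/(\gamma\delta))$ space, and one pass more than Lemma~\ref{lem:cover}(b).
\end{lemma}

\begin{proof}
We first assume that the samples are drawn with fully independent coins.

\emph{Some pair has a small score.} Take a cheapest cover of $\stray(\C^*)$ by disjoint members of $\cL$, and let $\cY^*$ consist of its heavy sets. Then $(\C^*,\cY^*)$ is admissible. For each other set $S$ of the cover, take the largest $j\le h$ with $\cut(S)\le c_j$. Then $S$ lies in a cell of level $j$, and $c_j\le4\cut(S)+B/n$. These cells form a family $\cX^*$. The cover has at most $n$ sets, so $\cX^*$ has total capacity at most $5B$.

A member of $D(\C^*,\cY^*)$ that touches no cell of $\cX^*$ has no stray endpoint, so it is inside $\C^*$. Hence $\val(\cX^*,D(\C^*,\cY^*))\le5B+b\le6B$. By Lemma~\ref{lem:tail}(a), the score of $(\C^*,\cY^*)$ is at most $18B$, except with probability $R\exp(-n/K)$.

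\emph{A small score can be trusted.} The set $D(\C,\cY)$ depends only on $\cY$ and on the restriction of $\C$ to $T$. We have $|T|\le n/K$ and $|\cY|\le B/c_0=n/K$. So admissible pairs give at most $(2n)^{2n/K}$ different demand sets $D$.

By Lemma~\ref{lem:cover}(a), whose proof holds for any weights and capacities, a score of at most $18B$ implies $\hat\nu(D)\le36B$ in all $R$ samples. If $\nu(D)\ge432B$, this has probability at most $\exp(-Rn/K)$ by Lemma~\ref{lem:tail}(b). A union bound shows that, except with probability $\exp(-n/K)$, every pair with score at most $18B$ has $\nu(D)<432B$.

\emph{The output.} When both events hold, the chosen pair has $\val(\cX,D(\C,\cY))\le1730B$. Property (i) is part of admissibility. The cut of a cell is at most its capacity, so the sets that make up $X$ have total cut at most $1732B$. This gives (ii). The endpoints of a missed demand share a cluster of $\C$, are not stray, and avoid $\cY$. So the demand belongs to $D(\C,\cY)$. It also touches no cell of $\cX$, which gives (iii).

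The failure probability so far is at most $(R+1)\exp(-\sqrt n)\le\delta/2$. Appendix~\ref{sec:app} shows how to draw and store the samples in the stated space, at the cost of a further $\delta/2$. A pair $(\C,\cY)$ takes $O(n\log n)$ bits, and $\price(\cdot)$ can be found by enumerating subfamilies of $\cL$. So the search fits in the same space.
\end{proof}

\section{Multipass Algorithm: \mindisagree\ with Arbitrary Weights}\label{sec:multi}

The first pass builds $H$ and counts the negative edges. We then set
\[
g=4+\lceil\log L\rceil,\qquad k=\big\lceil\sqrt{L/g}\,\big\rceil,\qquad s=\lceil L/k\rceil,\qquad t=4s\,.
\]
Since $L\ge4$, we have $g\le2L$ and $h+1\le\sqrt{Lg}+g+1\le4L$, while $16L\le2^g\le32L$. Both $h$ and $t$ are $O(\sqrt{L\log L})$. In particular, \eqref{eq:params} holds for large $n$.

A \emph{run} takes a guess $b\ge1$. It lets $B$ be the least power of two with $B\ge4\alpha b$, so that $B=O(hb)$. It then draws an anchored forest by Theorem~\ref{thm:forest}. Fix an optimal clustering $\C^*$. In Sections~\ref{sec:vote} and~\ref{sec:cap} we assume that
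\begin{equation}\label{eq:good}
\cut(\C^*)\le b,\qquad w^-(\C^*)\le b,\qquad\price(\stray(\C^*))\le B\,.
\end{equation}
We measure progress by the negative weight inside a clustering when each edge is capped at $\lambda$:
\[
\Phi(\lambda,\C)=\sum_{e\in E^-\text{ inside }\C}\min(|w_e|,\lambda)\,.
\]

\subsection{Reweighting and Voting}\label{sec:vote}

\begin{enumerate}
\item For $i=1,\dots,t$, call the Oracle with fresh randomness, $\delta=1/(10t)$, $W=2001tMB$, and weights
\[
\omega^i_e=\min\big(|w_e|,\ \tau M^{\min(\varphi_i(e),\,s)-s}\big)\,.
\]
Here $\varphi_i(e)$ counts the earlier rounds whose output missed $e$. Let $(\C_i,X_i)$ be the output of round $i$.
\item For $\theta=1,\dots,s$, let $U_\theta$ be the set of nodes that lie in at least $\theta$ of $X_1,\dots,X_t$. Among these sets, choose the $U$ that minimizes $\sum_A\cut(U\cap A)$, where $A$ ranges over the pieces.
\item Let $\C_U$ consist of $V\setminus U$ and the sets $U\cap A$, with empty sets omitted. Return $\C_0=\C_U\wedge\C_1\wedge\dots\wedge\C_t$.
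\end{enumerate}

\begin{lemma}\label{lem:vote}
With probability at least $9/10$, we have $\cut(\C_0)\le tb+8000B$ and $\Phi(\tau,\C_0)\le8001B$. The procedure uses $\tO(n)$ space. It takes $O(L)$ passes over a dynamic stream, or $2t$ passes over an insertion-only stream.
\end{lemma}

\begin{proof}
\emph{The calls are valid.} The weights are at most $\min(|w_e|,\tau)$, and they can be computed from the stored outputs of earlier rounds. Their total in the first round is at most $|E^-|\tau2^{-L}\le n\tau\le B$. Only missed demands change weight, and by a factor of at most $M$. So a successful round adds at most $2000MB$ to the total, which therefore stays below $W$. By \eqref{eq:good} and Lemma~\ref{lem:oracle}, all $t$ calls succeed with probability at least $9/10$. Assume that they do.

\emph{Positive edges.} Fix a piece $A$, and let $N_A(v)$ be the number of indices $i$ with $v\in X_i\cap A$. An edge $uv$ leaves at most $|N_A(u)-N_A(v)|$ of the sets $U_\theta\cap A$. It leaves at least that many of the sets $X_i\cap A$. Hence
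\[
\sum_{\theta=1}^s\sum_A\cut(U_\theta\cap A)\le\sum_{i=1}^t\sum_A\cut(X_i\cap A)\le2000tB\,.
\]
The last step uses Lemma~\ref{lem:oracle}(ii), the subadditivity of cuts, and the fact that each member of $\cL$ lies in one piece. Therefore $\cut(\C_U)\le\sum_A\cut(U\cap A)\le2000tB/s=8000B$. The other $t$ clusterings add at most $tb$.

\emph{Negative edges.} At most $nK$ negative edges lie within pieces. They contribute at most $nK\tau\le B$ to $\Phi(\tau,\C_0)$.

Now let $e$ be a demand inside $\C_0$. It is inside $\C_U$ and joins different pieces, so neither endpoint is in $U$. Each endpoint thus lies in fewer than $s$ of the sets $X_i$. As $e$ is inside every $\C_i$, it is missed in more than $t-2s=2s$ rounds. After the first $s$ misses its weight is $\min(|w_e|,\tau)$, so it is missed at least $s$ times with that weight. The total weight missed over all rounds is at most $2000tB$. The demands therefore contribute at most $2000tB/s=8000B$.

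\emph{Resources.} We have $W/(\gamma\delta)=O(t^22^gn)=\tO(n)$. In a dynamic stream each call takes $O(k+\log t)$ passes, and $t(k+\log t)=O(L)$. In an insertion-only stream each call takes two passes.
\end{proof}

\subsection{Removing the Cap}\label{sec:cap}

The cap $\tau$ is within a factor $2^{O(h)}$ of $B/n$, so ordinary filtering can finish the job in $O(h)$ rounds.

\begin{lemma}\label{lem:cap}
Given $\C_0$ with $\Phi(\tau,\C_0)\le8001B$, we can find, with high probability, a clustering $\C$ with
\[
\cut(\C)\le\cut(\C_0)+(6h+1)b\qquad\text{and}\qquad w^-(\C)\le8001B+b\,.
\]
This takes $\tO(n)$ space and at most $6h+1$ passes.
\end{lemma}

\begin{proof}
Let $B'=8001B$. Starting from $(\lambda,\C)=(\tau,\C_0)$, we maintain $\Phi(\lambda,\C)\le B'$ and double $\lambda$ in each pass.

Consider the negative edges inside $\C$, with weights $\min(|w_e|,2\lambda)$. Their total weight is at most $2B'$. In one pass, compute this total and a sparsifier with $\epsilon=1/8$; the weights become polynomially bounded integers after scaling by a power of two. For any clustering $\C'$, subtract its cut in this sparsifier from the total. This estimates the weight inside $\C'$ to within $B'/4$.

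Among all $\C'$ with $\cut(\C')\le b$, choose one with the least estimate. Since $\C^*$ is a candidate, the weight inside the chosen $\C'$ is at most $b+B'/2\le B'$. We may thus replace $(\lambda,\C)$ by $(2\lambda,\C\wedge\C')$, which adds at most $b$ to the cut.

After $\log(B/(n\tau))=g+k+4h\le6h$ passes, we have $\lambda=B/n$. By the invariant, at most $8001n$ negative edges inside $\C$ have $|w_e|\ge\lambda$, and the others have total weight at most $B'$. Collect the former in one more pass, using sparse recovery (Appendix~\ref{sec:app}). Choose $\C'$ with $\cut(\C')\le b$ that minimizes the collected weight inside it. Comparison with $\C^*$ shows that this weight is at most $b$. Return $\C\wedge\C'$.
\end{proof}

\subsection{Combining the Steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the success of the first pass. If $\opt=0$, then the connected components of $(V,E^+)$ form an optimal clustering. They can be read from the sparsifier before it is modified into $H$. We keep this clustering as one candidate.

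For each power of two $b$ from $1$ up to a sufficiently large $\poly(n)$, perform $O(\log n)$ independent runs. A run executes the procedures of Lemmas~\ref{lem:vote} and~\ref{lem:cap} and produces a candidate. It is abandoned if a set that it needs to recover exceeds the allotted size. All runs proceed in parallel, so the space is $\tO(n)$ and the number of passes is as claimed. A final pass computes the exact cost of each candidate, and we return the best.

Suppose that $\opt\ge1$, and consider the guess with $5\opt\le b<10\opt$. By \eqref{eq:H}, the first two conditions of \eqref{eq:good} hold. By Theorem~\ref{thm:forest} and Markov's inequality, the third holds with probability at least $3/4$. So, with probability at least $1/2$, a run with this guess returns $\C$ with
\[
\disagree(G,\C)\le\cut(\C)+w^-(\C)\le(t+6h+2)b+16001B=O\big(\sqrt{L\log L}\big)\cdot\opt\,.
\]
With high probability, at least one of these runs succeeds.
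\end{proof}

\paragraph{Application to Multicut.}
For multicut with $\kappa$ terminal pairs, \cite{ACGMW} gives a single-pass $O(\log\kappa)$-approximation in $\tO(n+\kappa)$ space. Treat each terminal pair as a negative edge whose magnitude is $n$ times an upper bound on the total edge weight. The ratio in Theorem~\ref{thm:main} is less than $n$, so the clustering it returns separates every pair.

\begin{corollary}\label{cor:multicut}
Suppose that the edges of a graph, with integer weights at most $\poly(n)$, and any number of distinct terminal pairs arrive in a dynamic stream. With high probability, an $O(\sqrt{\log n\log\log n})$-approximate minimum multicut can be found in $O(\log n)$ passes and $\tO(n)$ space.
\end{corollary}

\section{A Lower Bound for Sparsification}\label{sec:lower}

Our algorithm judges a solution by the rescaled capacities $\hat c_j$ as well as by the sampled edges. The next theorem shows that a small set of negative edges, however it is chosen, does not reveal the optimum by itself. It limits one approach, and is not a lower bound for all streaming algorithms.

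\begin{theorem}\label{thm:lower}
For $n=2^d$ with $d\ge4$, there is an instance $G$ with $\mindisagree(G)=\Omega(n\log n)$ and the following property. If $G'$ keeps the positive edges of $G$ and at most $qn$ of its negative edges, with arbitrary new negative weights and $q\ge1$, then $\mindisagree(G')=O(n\log(qd))$. For $q=\polylog n$, the two optima differ by a factor $\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Let $V=\{0,1\}^d$. Give each hypercube edge weight $1$, and each pair at Hamming distance more than $d/4$ weight $-nd$.

A clustering with a negative edge inside it costs at least $nd$. In any other clustering, each cluster $S$ lies in a Hamming ball of radius $d/4$, so $|S|\le2^{0.82d}$. By the edge-isoperimetric inequality for the hypercube \cite{Harper}, at least $|S|(d-\log|S|)\ge0.18d|S|$ edges leave $S$. Thus $\mindisagree(G)\ge0.09nd$.

For $G'$, choose $r=\lceil\log_{4/3}(qd)\rceil$ coordinates independently and uniformly, and group the nodes by their values there. This cuts at most $rn/2$ positive edges. The expected number of retained negative edges inside the clustering is at most $qn(3/4)^r\le n/d$. Make one endpoint of each such edge a singleton, at a cost of at most $d$ per edge. No negative edge of $G'$ now lies inside a cluster, and the expected cost is at most $n(r/2+1)$.
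\end{proof}

\appendix
\section{Storing the Samples}\label{sec:app}

Both tools in this appendix are standard. We include them to account for the space in Lemmas~\ref{lem:oracle} and~\ref{lem:cap}.

\paragraph{Sparse Recovery.}
Suppose that a fixed test on $(e,w_e)$ selects some edges. Number the pairs of nodes $1,\dots,\binom n2$. Maintain the number of selected edges, and the sums $\sum_{e\text{ selected}}|w_e|\,e^i$ for $0\le i<2\ell$, modulo a prime of size $\poly(n)$ that exceeds $n^2$ and all $|w_e|$. A deletion cancels the matching insertion. Any $2\ell$ columns of the underlying Vandermonde matrix are linearly independent. So if at most $\ell$ selected edges remain at the end, the sums determine these edges and their weights, and exhaustive search finds them. The space is $O(\ell\log n)$ bits.

\paragraph{Limited Independence.}
For each of the $R$ samples in Algorithm~\ref{alg:oracle}, store the at most $(h+1)n$ cell coins explicitly. Let $\mu$ be the expected size of the sample given these coins. Since $\E[\mu]\le W/\gamma$, we have $\mu\le\mu_0:=4RW/(\gamma\delta)$ except with probability $\delta/(4R)$. Fix cell coins for which this holds.

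Put $\ell=\max(n,\lceil12\mu_0\rceil)$. Generate the private coins by an $\ell$-wise independent hash function, namely a random polynomial of degree less than $\ell$ over a field of size $2^{O(\log n)}$. All the required probabilities are dyadic with $O(\log n)$ bits, so they are realized exactly.

We compare the resulting sample with the fully independent one. For a set $Q$ of at most $\ell$ demands, the probability $\pi(Q)$ that all of $Q$ is sampled is the same for both. Moreover, $\sum_{|Q|=\ell}\pi(Q)\le\mu^\ell/\ell!$, and this bounds the probability that either sample has $\ell$ or more members.

Now let $|Q|<\ell$. By the Bonferroni inequalities, under either distribution, the probability that the sample equals $Q$ lies between the two sums
\[
\sum_{Q'\supseteq Q,\ |Q'|\le\ell-1}(-1)^{|Q'|-|Q|}\pi(Q')\qquad\text{and}\qquad\sum_{Q'\supseteq Q,\ |Q'|\le\ell}(-1)^{|Q'|-|Q|}\pi(Q')\,.
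\]
These differ by $\sum_{Q'\supseteq Q,\,|Q'|=\ell}\pi(Q')$. Summing over $Q$, the total variation distance between the two samples is at most
\[
(2^\ell+1)\,\mu^\ell/\ell!\le2(6\mu/\ell)^\ell\le2^{1-n}\,.
\]

We recover each sample by sparse recovery with bound $\ell$. Over all $R$ samples, the added failure probability is at most $\delta/4+R\,2^{2-n}\le\delta/2$. The space is $O(R(hn+\ell\log n))=\tO(n+W/(\gamma\delta))$, as Lemma~\ref{lem:oracle} requires.

\end{document}
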